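# Eventual Convexity of Chance Constrained Feasible Sets for Tame Random Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible set of a chance constraint $\mathbb P[\xi\le g(x)]\ge p$ is eventually convex if it is convex for all $p$ close to one. The known sufficient conditions ask for independence, elliptical symmetry, or generalized concavity of the law or its copula. We show that none of these is needed when $\xi$ is tame, meaning that it is the image of a uniform law on a bounded set, with the set and the map definable in an o-minimal structure. Suppose that the components of a tame vector $\xi$ are unbounded above, that $g_i$ is $\alpha_i$-concave, and that $\xi_i^+$ has a moment of order greater than $-\alpha_i$ whenever $\alpha_i<0$. Then the feasible set is eventually convex and the probability function is concave on it. For continuous definable marginals we find the exact tail condition under which eventual convexity holds for every definable copula. The threshold is not explicit, and we show that it cannot be bounded in terms of the marginals.

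**Keywords:** Chance constraints; Copulae; Eventual convexity; O-minimal structures

**AMS Subject Classification:** 90C15; 60E05; 03C64; 26B25

## 1. Introduction

A separable chance constraint restricts a decision $x$, taken from a convex set $X\subseteq\mathbb R^n$, to the set
$$M(p)=\{x\in X:\varphi(x)\ge p\},\qquad \varphi(x)=\mathbb P[\xi\le g(x)].\tag{1}$$
Here $\xi\in\mathbb R^m$ is random, $g:X\to\mathbb R^m$, and $p$ is a safety level. By Prékopa's theorem [15], $M(p)$ is convex if $\xi$ is log-concave and $g$ is concave. For other data one asks for *eventual convexity*, that is, convexity of $M(p)$ for all $p$ above some $p^*<1$.

Henrion and Strugarek proved eventual convexity for independent components [10] and then for log-exp-concave copulae [11]. Our starting point is the extension by van Ackooij [2, Theorem 4.1], which has three hypotheses:

- each $g_i$ is $\alpha_i$-concave;
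- each marginal distribution function, in the variable $y^{\alpha_i}$ (or $\log y$), is $\gamma_i$-concave in its upper tail;
- the copula $C$ is $\delta$-$\gamma$-concave with $\gamma\le\min_i\gamma_i$. This means that $u\mapsto C(u^{1/\gamma})$ (or $C(e^u)$) is $\delta$-concave, at least where the arguments of $C$ are near one.

Van Ackooij and de Oliveira [4] extended this to all Archimedean copulae. Laguel, van Ackooij, Malick and Ramalho [13] replaced the powers by general monotone maps, keeping a concavity assumption on the transformed copula. Elliptical laws are treated in [3, 13], and independent generalized hyperbolic components in [20]. Prékopa [16] showed that the multivariate normal distribution function is concave for large arguments. Each of these results uses a special shape of the dependence.

In this paper we remove the hypothesis on the copula, and reduce the one on the marginals to a tail bound, for all *tame* random vectors. Informally, these are the vectors that can be sampled from uniform variables by a finite, non-oscillating formula. They may be asymmetric, multimodal or singular. The class is closed under mixtures and independent sums, and it includes the usual vine and factor models. We prove three results.

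1. For a tame vector, a tail bound on each marginal implies eventual convexity and concavity of $\varphi$ on $M(p^*)$ (Theorem 4.1).
2. If $C$ is the copula of a tame vector with continuous marginals, then $v\mapsto C(1-v^\theta)$ is concave near $0$ for every $\theta>1$ (Theorem 4.3). This fails for $\theta=1$.
3. For continuous definable marginals and $m\ge2$, we find the necessary and sufficient condition for eventual convexity to hold under every definable copula (Theorems 4.1(b) and 4.4).

There are two costs. Tameness is not assumed in [2], and the threshold there is explicit whereas ours is not. Example 5.1 shows that tameness cannot simply be omitted, and that no formula for $p^*$ in terms of the marginals exists in our generality.

Section 2 fixes notation. Section 3 introduces tame vectors and proves the estimates used for the main theorems in Section 4. Section 5 compares the hypotheses with those of [2]. Sections 6 and 7 concern the Gaussian copula and an application, and Section 8 concludes.

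## 2. Notations, Generalized Concavity and Definability

Operations on vectors are componentwise, $|\cdot|$ is the maximum norm, and $\partial_w$ is the derivative in direction $w$. The letter $c$ denotes positive constants that may change from line to line. We write $F$ for the distribution function of $\xi$, $F_i$ for that of $\xi_i$, and $\omega_i=\sup\{y:F_i(y)<1\}$.

The next definition is a tail version of the $G$-concavity used in [13].

**Definition 2.1.** Let $G:[b,\infty)\to\mathbb R$ be continuous and strictly increasing. A function $h:X\to\mathbb R$ is *$G$-concave* if $\{h\ge b\}$ is convex and $G\circ h$ is concave on it.

An $\alpha$-concave function in the sense of [2] is $G_\alpha$-concave for every $b>0$, where $G_\alpha(y)=y^\alpha/\alpha$ and $G_0=\log$. A concave function of arbitrary sign is $G_1$-concave.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose members in $\mathbb R$ are finite unions of points and intervals. Its members, and the maps whose graphs are members, are called *definable*.

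We fix such a structure in which primitives of continuous definable functions on open intervals are definable. Every o-minimal structure is contained in one of this kind [19]. In particular $\exp$, $\log$, real powers and the normal distribution function $\Phi$ are definable. We use the following standard facts [8, 9].

**(O1)** Anything described from definable objects by a first-order formula is definable. This covers infima, limits, inverses and derivatives.

**(O2)** A definable set is a finite disjoint union of definable $C^2$ submanifolds. We call it *negligible* if its interior is empty. This is equivalent to being Lebesgue null, and its closure is then negligible too. A definable function on an open set is $C^2$ off a closed negligible set. In a definable family of sets, the number of connected components is bounded.

**(O3)** One can choose a point definably from each member of a definable family of nonempty sets. If $0\in\overline A\setminus A$ with $A$ definable, there is a definable curve $s(t)\in A$ tending to $0$ as $t\downarrow0$.

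**(O4)** Near an endpoint of its interval, a definable function of one variable is $C^2$, and is constant or has a nonvanishing derivative. In particular it has a limit in $[-\infty,\infty]$.

Let $a,\ell$ be definable and let $t\downarrow0$. By (O4) and l'Hôpital's rule,
$$\ell\to\infty\quad\Longrightarrow\quad \lim a'/\ell'=\lim a/\ell .\tag{2}$$
Likewise $a=o(t)$ implies $a'\to0$. If $a\ge0$ and $a\to0$, then $a'\ge0$ for small $t$, with $a'>0$ if $a>0$. Consequently
$$\text{a definable curve in }(0,\infty)^m\text{ tending to }0\text{ has }s'(t)\in(0,\infty)^m\text{ for small }t.\tag{3}$$

## 3. Copulae and tameness

**Definition 3.1.** A random vector is *tame* if it has the law of $T(U)$, where $U$ is uniform on a bounded open definable set $\Omega\subset\mathbb R^N$ and $T$ is definable. A copula is *tame* if it is the copula of a tame vector with continuous marginals.

The dimension $N$ is arbitrary and $T$ may be discontinuous. The distribution function of $T(U)$ is not assumed to be definable.

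### 3.1. Structure of the family of tame vectors

We need the classical operation of compression, also known as Blaschke shaking. For a definable set $D\subseteq(0,a)^d$, replace each section parallel to the $j$-th axis by the interval $(0,\lambda)$, where $\lambda$ is the length of the section.

Sections consist of boundedly many intervals and points, so this operation is definable, uniformly in parameters. Up to null sets it is carried out by a definable volume-preserving bijection, which translates these intervals. It makes $D$ stable under decreasing $u_j$. It also preserves stability under decreasing any other $u_i$, because $\lambda$ is then nonincreasing in $u_i$. Compressing in all $d$ directions therefore gives a *down-set*: if $u\in D$ and $0<u'\le u$, then $u'\in D$.

**Lemma 3.2.**

(a) *Tameness is preserved by definable maps, by joining independent vectors, by finite mixtures, and by reweighting the law with a bounded definable density.*

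(b) *A vector with a definable distribution function is tame. So is a real random variable with a definable density.*

(c) *A vector in $(0,1)^m$ with a definable density $f\in L^r$, $r>1$, is tame.*

**Proof.** (a) Use composition, a product of domains, and one additional uniform variable, respectively. To reweight by $\rho$, replace $\Omega$ by the interior of $\{(u,t):u\in\Omega,\ 0<t<\rho(T(u))\}$.

(b) Put $\xi'=(\xi_1,\dots,\xi_{k-1})$. The function
$$K(x,y)=\lim_{r\downarrow0}\mathbb P\big[\xi_k\le y\ \big|\ |\xi'-x|\le r\big]$$
is definable. By the Besicovitch differentiation theorem, applied for rational $y$, the function $y\mapsto K(x,y+)$ is the conditional distribution function of $\xi_k$ given $\xi'=x$, for almost every $x$ under the law of $\xi'$. The conditional quantiles are thus definable. Applying them successively to independent uniform variables gives the law of $\xi$, as in [18]. In one dimension, a definable density has a definable primitive.

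(c) It suffices to show that the uniform law on $\{(u,t):0<t<f(u)\}$ is tame. We may replace this set by its compression $D$ in the variables $u$. On $D$ we have
$$\prod_j u_j\le\operatorname{vol}\{f>t\}\le c(1+t)^{-r}.$$
For $1/r<\beta<1$, the function $(1+t)^{-r\beta}\prod_ju_j^{-\beta}$ is therefore bounded away from zero on $D$. It is a multiple of a product of one-dimensional definable densities, so (a) and (b) apply. ∎

### 3.2. Estimates with volumes

A *volume function* on an open definable set $P\subseteq\mathbb R^k$ is a function $V(s)=\int_Bf(s,u)\,du$, where $B$ is a bounded box and $f\ge0$ is bounded and definable.

For globally subanalytic $f$, the function $V$ is definable in a larger o-minimal structure [7]. We have no such closure property here. Instead we control the logarithmic derivative of $V$ by definable functions. Part (i) below is close in spirit to [14], where small definable sets are measured on a logarithmic scale. Convexity will require parts (ii) and (iii).

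**Lemma 3.3.** *Let $V$ be a volume function. Then $P_+=\{V>0\}$ is definable. There are an open definable set $P_0\subseteq P_+$ with $P_+\setminus P_0$ negligible, definable functions $L:P_+\to[1,\infty)$ and $E:P_0\times\mathbb R^k\to[0,\infty)$, and constants $c,d$ such that:*

(i) *$c^{-1}e^{-L}\le V\le cL^de^{-L}$ on $P_+$;*

(ii) *$V$ and $L$ are $C^1$ on $P_0$, and $|\partial_w\log V(s)+\partial_wL(s)|\le E(s,w)$;*

(iii) *if $s(t)$ is a definable curve in $P_0$ and $\ell(t)=L(s(t))\to\infty$ as $t\downarrow0$, then $E(s(t),s'(t))=o(|\ell'(t)|)$.*

**Proof.** *Step 1: logarithmic coordinates.* Pass to the subgraph of $f$, rescale and compress. Up to a constant factor, which we ignore, $V(s)=\operatorname{vol}D_s$ for a definable family of down-sets $D_s\subseteq(0,1/e)^d$ with $d\ge2$. Hence $P_+=\{s:D_s\ne\emptyset\}$ is definable.

For $z\in\mathbb R^{d-1}$ put $\bar z=(z,-\sum_jz_j)$. For $s\in P_+$ define
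$$\Psi(s,z)=\inf\{\tau:\exp(-\bar z-\tfrac\tau d\mathbf 1)\in D_s\},\qquad L(s)=\inf_z\Psi(s,z).$$
The admissible $\tau$ form a half-line. For such $\tau$, the numbers $\bar z_j+\tau/d$ exceed $1$ and add up to $\tau$. Together with the down-set property, this gives
$$\Psi\ge\max(1,|z|),\qquad |\Psi(s,z)-\Psi(s,z')|\le d^2|z-z'|.\tag{4}$$
The substitution $u=\exp(-\bar z-\frac\tau d\mathbf 1)$ has Jacobian $e^{-\tau}$ in absolute value, so
$$V(s)=\int_{\mathbb R^{d-1}}e^{-\Psi(s,z)}\,dz .$$

An admissible $\tau$ gives a box of volume $e^{-\tau}$ in $D_s$, so $V\ge e^{-L}$. Since $\Psi\ge\max(L,|z|)$, we also have $\int e^{-(\Psi-L)/2}dz\le cL^d$. This proves (i).

Let $\langle\cdot\rangle$ denote the mean with respect to the density $e^{-\Psi(s,\cdot)}/V(s)$. The last two bounds give $\langle e^{(\Psi-L)/2}\rangle\le cL^d$. Under this density, $\{\Psi-L>\tau\}$ thus has probability at most $cL^de^{-\tau/2}$. It follows that
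$$\langle\Psi-L\rangle\le c(1+\log L),\qquad\langle\Psi^2\rangle\le cL^2.\tag{5}$$

*Step 2: an inequality along curves.* Let $\Gamma$ be the open definable set of points near which $\Psi$ is defined and $C^1$. Take a differentiable curve $(s(t),z(t))$ in $\Gamma$. Put $\psi=\Psi(s(t),z(t))$, and let $\ell(t)$ be differentiable with $1\le\ell\le\psi$. The functions $a=\ell/\psi$ and $b=z/\psi$ are bounded by $1$. The chain rule gives
$$\partial_{s'}\Psi+\frac{\ell'}{\ell}(z\cdot\nabla_z\Psi-\Psi)=-\frac{\psi^2}{\ell}(1-b\cdot\nabla_z\Psi)\,a'-\psi\,\nabla_z\Psi\cdot b',$$
where $\partial_{s'}\Psi=\nabla_s\Psi\cdot s'$. By (4),
$$\Big|\partial_{s'}\Psi+\frac{\ell'}{\ell}(z\cdot\nabla_z\Psi-\Psi)\Big|\le c\,\frac{\psi^2}{\ell}\,(|a'|+|b'|).\tag{6}$$

*Step 3: differentiation under the integral.* We claim that
$$\Theta(s)=\sup\{|\nabla_s\Psi(s,z)|/\Psi(s,z)^2:(s,z)\in\Gamma\}$$
is finite off a negligible set. Otherwise, for some $j$, the supremum for $\partial_{s_j}\Psi$ is infinite on an open set, hence on a segment $s(t)=s^0+te_j$, $t\in I$. For $R>0$ choose definably $z(t,R)$ with $(s(t),z(t,R))\in\Gamma$ and $|\partial_{s_j}\Psi|\ge R\Psi^2$ there.

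Inequality (6) with $\ell=1$ gives $R\le c(|a'|+|b'|)$ for all but finitely many $t$. The components of $a$ and $b$ are bounded by $1$. They are piecewise $C^1$ and monotone, with a number of pieces bounded independently of $R$. Integration over $I$ therefore bounds $R$, which is absurd.

Choose an open definable $P_0\subseteq P_+$, with negligible complement in $P_+$, such that on $P_0$:

- $L$ is $C^1$;
- $\Theta$ is finite and continuous;
- for each $s$, we have $(s,z)\in\Gamma$ for almost every $z$.

The last property and the Lipschitz bound in (4) make $\Psi$ continuous on $P_0\times\mathbb R^{d-1}$. At points of $\Gamma$ we have $|\nabla_se^{-\Psi}|\le c\,\Theta(s)e^{-|z|/2}$.

Given a segment in $P_0$, Fubini's theorem and definability show that, for almost every $z$, only finitely many of its points $s$ have $(s,z)\notin\Gamma$. We can thus apply the fundamental theorem of calculus to $e^{-\Psi(\cdot,z)}$ along the segment and integrate in $z$. The function $\int\nabla_se^{-\Psi}dz$ is continuous on $P_0$ by dominated convergence. Hence $V$ is $C^1$ there and $\partial_w\log V=-\langle\partial_w\Psi\rangle$.

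*Step 4: the error term.* For $s\in P_0$ put
$$\kappa=\frac{\partial_wL}{L},\qquad r=\partial_w\Psi+\kappa(z\cdot\nabla_z\Psi-\Psi),\qquad\rho(s,w)=\sup_{z:(s,z)\in\Gamma}\frac{|r|L^2}{\Psi^2}.$$
The function $\rho$ is definable, and finite by Step 3 and (4). Integration by parts gives $\langle z\cdot\nabla_z\Psi\rangle=d-1$. Therefore
$$\partial_w\log V+\partial_wL=-\langle r\rangle+\kappa\big(d-1-\langle\Psi-L\rangle\big).$$
By (5), assertion (ii) holds with $E=c\big(\rho+|\kappa|(1+\log L)\big)$.

Along a curve as in (iii), with $w=s'$, we have $|\kappa|(1+\log L)=o(|\ell'|)$. Choose definably $z(t)$ attaining at least half of the supremum $\rho$. Then (6) gives $\rho\le c\,\ell(|a'|+|b'|)$. Since $a,b$ are bounded and definable, (2) with denominator $\log\ell$ gives $|a'|+|b'|=o(|\ell'|/\ell)$. This proves (iii). ∎

**Corollary 3.4.** *Let $V$ be a positive volume function on $(0,\varepsilon)$ with $\log V(\sigma)/\log\sigma\to\beta\in(0,\infty)$ as $\sigma\downarrow0$. Then $V$ is $C^1$ for small $\sigma$, and $\sigma V'/V\to\beta$.*

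**Proof.** By (i), $L\sim\beta\log(1/\sigma)$, so $\sigma L'\to-\beta$ by (2). Apply (ii) and (iii) with $s(t)=t$. ∎

### 3.3. Tools for deriving convexity in the tail

For a random vector $Y$ with values in $(0,\infty)^m$, write
$$H(s)=\mathbb P[Y_i<s_i\text{ for some }i],\qquad S_i(\sigma)=\mathbb P[Y_i<\sigma].$$
The function $H$ is nondecreasing in each variable, and its increments in $s_i$ are at most those of $S_i$.

**Lemma 3.5.** *Suppose that each $S_i$ is Lipschitz on $[0,\varepsilon]$, and that $H$ is $C^2$ on $(0,\varepsilon)^m\setminus Z$, with $Z$ closed and negligible. Suppose that for every $s\in(0,\varepsilon)^m\setminus Z$ there is $w\in(0,\infty)^m$ with $\nabla^2H(s)w\ge0$. Then $H$ is convex on $[0,\varepsilon']^m$ for some $\varepsilon'>0$.*

**Proof.** The mixed second differences of $1-H(s)=\mathbb P[Y\ge s]$ are probabilities. So for $i\ne j$ the distribution $\partial_i\partial_jH$ is a nonpositive Radon measure.

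For a symmetric matrix $A$ and $w\in(0,\infty)^m$ we have the identity, familiar from the theory of M-matrices,
$$v^\top Av=\sum_i\frac{(Aw)_i}{w_i}v_i^2-\sum_{i<j}A_{ij}w_iw_j\Big(\frac{v_i}{w_i}-\frac{v_j}{w_j}\Big)^2.\tag{7}$$
It shows that $\nabla^2H$ is positive semidefinite off $Z$.

It remains to exclude concave kinks on $Z$. Almost every line parallel to the $i$-th axis meets $Z$ in a uniformly bounded number of points. Between these points $\partial_iH$ is monotone, and it is bounded since $H$ is Lipschitz. Thus $\partial_i^2H$ is a measure too, and $\nabla H$ has locally bounded variation.

The derivative of a function of bounded variation vanishes on $\mathcal H^{m-1}$-null sets. Its restriction to a $C^1$ hypersurface with unit normal $\nu$ has density $J\nu^\top$ with respect to $\mathcal H^{m-1}$, where $J$ is the jump [5, Lemma 3.76 and Theorem 3.77]. By (O2), we need only consider finitely many definable hypersurfaces $\Sigma\subseteq Z\cap(0,\varepsilon)^m$.

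Every point of $\Sigma$ close enough to $0$ has a tangent vector $w\in(0,\infty)^m$. Otherwise the exceptional points would contain a definable curve tending to $0$, contrary to (3). Almost everywhere on $\Sigma$ near $0$, the matrix $A=J\nu^\top$ is symmetric, has nonpositive off-diagonal entries, and satisfies $Aw=0$. By (7) it is positive semidefinite.

The distributional Hessian of $H$ is therefore positive semidefinite on some $(0,\varepsilon')^m$. So $H$ is convex there, and on the closure by continuity. ∎

**Lemma 3.6.** *If $Y$ is tame, there are $\sigma_0>0$ and volume functions $V_i$ on $(0,\sigma_0)^m$ and $\bar V_i$ on $(0,\sigma_0)$ such that $V_i(s)\le\bar V_i(s_i)$ and*
$$H(s)-H(0,s_{-i})=\int_0^{s_i}V_i(\tau,s_{-i})\frac{d\tau}\tau,\qquad S_i(\sigma)=\int_0^\sigma\bar V_i(\tau)\frac{d\tau}\tau.\tag{8}$$
*Here $(\tau,s_{-i})$ is $s$ with its $i$-th entry replaced by $\tau$.*

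**Proof.** Write $Y=T(U)$ with $N\ge2$. After removing a negligible set, $T$ is $C^1$ and positive on $\Omega$.

There is $\sigma_0>0$ such that $|\nabla T_i|\ge T_i$ on $\{T_i<\sigma_0\}$. This is a weak form of Kurdyka's inequality [12]. If it failed, (O3) would give a definable curve $u(\sigma)\in\Omega$ with $T_i(u(\sigma))=\sigma$ and $|\nabla T_i(u(\sigma))|<\sigma$ for small $\sigma$. Differentiating gives $1\le N\sigma|u'|$. But $u$ is bounded, so $\sigma u'\to0$ by (2).

Partition $\{T_i<\sigma_0\}$ into definable sets $\Omega_1,\dots,\Omega_N$ with $|\partial_kT_i|\ge T_i$ on $\Omega_k$. For $\hat u\in\mathbb R^{N-1}$ put
$$f(s,\hat u)=\frac1{\operatorname{vol}\Omega}\sum_{k=1}^N\sum_u\frac{s_i}{|\partial_kT_i(u)|}.$$
The inner sum runs over the points $u\in\Omega_k$ that give $\hat u$ when the $k$-th coordinate is deleted, and that satisfy $T_i(u)=s_i$ and $T_j(u)\ge s_j$ for $j\ne i$.

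These points are isolated, so their number is uniformly bounded. Each term is at most $1$. Thus $f$ is bounded and definable, and vanishes for $\hat u$ outside a bounded box. Let $V_i=\int f\,d\hat u$, and define $\bar V_i$ in the same way without the conditions on $T_j$, $j\ne i$. Fubini's theorem and the substitution $\tau=T_i(u)$ along each line give (8). ∎

**Proposition 3.7.** *The function $H$ is convex on some cube $[0,\varepsilon]^m$ in each of the following cases:*

(a) *$Y$ is tame, and $S_i(\sigma)=O(\sigma^\theta)$ as $\sigma\downarrow0$ for some $\theta>1$ and all $i$;*

(b) *$H$ is definable near $0$, and $S_i(\sigma)=o(\sigma)$ for all $i$.*

**Proof.** We begin with the simpler case (b). The function $S_i(\sigma)=H(\sigma e_i)$ is definable, so $S_i'\to0$ and $S_i$ is Lipschitz near $0$. Off a closed negligible set $Z$, the function $H$ is $C^2$ and $0\le\partial_iH(s)\le S_i'(s_i)$.

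The points outside $Z$ that have no vector $w$ as in Lemma 3.5 form a definable set. If this set accumulates at $0$, it contains a definable curve $s(t)\to0$. Each $\partial_iH(s(t))$ is nonnegative and tends to $0$, so its derivative is nonnegative for small $t$. This says that $\nabla^2H(s(t))s'(t)\ge0$. By (3), $w=s'(t)$ is admissible, a contradiction. Hence Lemma 3.5 applies.

In case (a), fix $\beta\in(1,\theta)$. We first show that
$$\bar V_i(\sigma)\le\sigma^\beta\quad\text{for small }\sigma.\tag{9}$$
Either $\bar V_i$ vanishes near $0$, or it is positive near $0$. In the second case, let $\bar L$ be its function from Lemma 3.3. The limit of $\bar L(\sigma)/\log(1/\sigma)$ exists. If it were less than some $\theta_1<\theta$, then (i) and (8) would give $S_i\ge c^{-1}\sigma^{\theta_1}$, contrary to the assumption. So the limit is at least $\theta$, and (i) gives (9). In particular $S_i$ is Lipschitz near $0$.

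Apply Lemma 3.3 to $V_i$, obtaining $L_i$, $E_i$ and an open set $P_i$ in the role of $P_0$. Choose a closed negligible set $Z$ outside which every point lies, for each $i$, either in $P_i$ or in the interior of $\{V_i=0\}$. Off $Z$ we have $\partial_iH=V_i/s_i$, and $H$ is $C^2$.

Call $s\notin Z$ *good* if some $w\in(0,\infty)^m$ satisfies
$$-\partial_wL_i(s)-E_i(s,w)\ge w_i/s_i\quad\text{for all }i\text{ with }s\in P_i.\tag{10}$$
For these $i$, part (ii) gives $\partial_w\log(V_i/s_i)\ge0$. For the other $i$, the function $\partial_iH$ vanishes near $s$. So $\nabla^2H(s)w\ge0$ at a good point.

Being good is a definable condition, although $H$ is not assumed definable. If the points outside $Z$ that are not good accumulate at $0$, they contain a definable curve $s(t)\to0$. For each $i$, either $s(t)\in P_i$ for all small $t$ or for none. In the first case, (i) and (9) give
$$\ell_i(t):=L_i(s(t))\ge\beta\log(1/s_i(t))-c.$$
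By (2), the limit of $-\ell_i'/(s_i'/s_i)$ is at least $\beta>1$. By (iii), $E_i(s,s')=o(|\ell_i'|)$. Thus (10) holds for small $t$ with $w=s'(t)$, which is positive by (3). This is a contradiction, and Lemma 3.5 applies. ∎

## 4. Eventual Convexity of the Feasible Set

Let $G_i:[b_i,\infty)\to\mathbb R$ be continuous, strictly increasing and definable, with $b_i<\omega_i$. Write $G_i(\omega_i)$ for the limit of $G_i$ at $\omega_i$, and put
$$\Delta_i(y)=G_i(\omega_i)-G_i(y),\qquad b_i\le y<\omega_i.$$
The tail conditions below refer to $y\uparrow\omega_i$. They impose nothing on an index with $G_i(\omega_i)=\infty$.

**Theorem 4.1.** *Assume one of the following:*

(a) *$\xi$ is tame, and $1-F_i(y)=O(\Delta_i(y)^\theta)$ for some $\theta>1$ and all $i$;*

(b) *$F$ is definable, and $1-F_i(y)=o(\Delta_i(y))$ for all $i$.*

*Then there is $p^*<1$, depending only on the law of $\xi$ and on $G_1,\dots,G_m$, with the following property. For every convex set $X$, all $G_i$-concave functions $g_i:X\to\mathbb R$ and every $p\ge p^*$, the set $M(p)$ is convex and $\varphi$ is concave on it.*

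**Proof.** We first choose convex nonincreasing functions $\chi_i$.

If $G_i(\omega_i)<\infty$, let $\chi_i(z)=\max(G_i(\omega_i)-z,0)$.

Otherwise $\omega_i=\infty$. The vector $\xi$ is tame in both cases of the theorem, by Lemma 3.2(b). So $z\mapsto1-F_i(G_i^{-1}(z))$ is a positive volume function tending to $0$ at infinity. With its function $L$ from Lemma 3.3, put $\chi_i=e^{-L/3}$. This function is positive and definable, and tends to $0$. By (O4), applied to $\chi_i$ and $\chi_i'$, it is strictly decreasing and convex for large $z$. Moreover $1-F_i\circ G_i^{-1}=O(\chi_i^2)$.

Put $\sigma_i=\chi_i\circ G_i$, and take $y_i^0\in(b_i,\omega_i)$ so close to $\omega_i$ that these properties hold from $G_i(y_i^0)$ on. The tail condition excludes an atom of $\xi_i$ at $\omega_i$. Hence
$$Y_i=\sigma_i(\max(\xi_i,y_i^0))$$
is almost surely positive. For $y\ge y^0$, the events $\{\xi_i>y_i\}$ and $\{Y_i<\sigma_i(y_i)\}$ agree almost surely. Therefore
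$$S_i(\sigma_i(y_i))=1-F_i(y_i),\qquad F(y)=1-H(\sigma_1(y_1),\dots,\sigma_m(y_m)).\tag{11}$$
The corresponding case of Proposition 3.7 shows that $H$ is convex on some $[0,\varepsilon]^m$.

Choose $y_i^*\in[y_i^0,\omega_i)$ with $\sigma_i(y_i^*)\le\varepsilon$. The set $X^*=\{x\in X:g(x)\ge y^*\}$ is convex. On it, the functions $\chi_i(G_i(g_i(x)))$ are convex with values in $[0,\varepsilon]$. Since $H$ is convex and nondecreasing, (11) shows that $\varphi$ is concave on $X^*$.

The last step is the one used in [2, 10]. Take $p^*\in(\max_iF_i(y_i^*),1)$. If $x\in M(p)$ with $p\ge p^*$, then $F_i(g_i(x))\ge\varphi(x)>F_i(y_i^*)$, so $x\in X^*$. Thus $M(p)$ is a superlevel set of a concave function on $X^*$. ∎

In the setting of [2] this takes the following form.

**Corollary 4.2.** *Let $\xi$ be tame, with all components unbounded above.*

1. *$F$ is concave on some orthant $\{y\ge y^*\}$.*
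2. *Let $g_i$ be $\alpha_i$-concave, $\alpha_i\in\mathbb R$. For each $i$ with $\alpha_i<0$, assume that $\mathbb E(\xi_i^+)^{r_i}<\infty$ for some $r_i>-\alpha_i$. Then the conclusion of Theorem 4.1 holds.*

**Proof.** For the first claim, use the preceding proof with $g(x)=x$ and $G_i(y)=y$. For the second, take $G_i=G_{\alpha_i}$. If $\alpha_i\ge0$, then $G_i(\infty)=\infty$. Otherwise $\Delta_i(y)=y^{\alpha_i}/|\alpha_i|$, and Markov's inequality gives the tail condition with exponent $r_i/|\alpha_i|>1$. ∎

The next theorem asks only the copula to be tame.

**Theorem 4.3.** *Let $C$ be a tame copula and $\theta>1$. Then $v\mapsto C(1-v^\theta)$ is concave on $[0,\varepsilon]^m$ for some $\varepsilon\in(0,1)$.*

*Consequently, let $\xi$ have copula $C$ and arbitrary marginals. Suppose that, for some $q<1$, each set $\{F_i\circ g_i\ge q\}$ is convex and $(1-F_i\circ g_i)^{1/\theta}$ is convex on it. Then $M(p)$ is convex, and $\varphi$ is concave on it, for all $p\ge\max(q,1-\varepsilon^\theta)$.*

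**Proof.** Let $\eta$ be tame, with continuous marginals and copula $C$. Fix $\beta\in(1,\theta)$. Let $L_i$ be the function of Lemma 3.3 for the volume function $y\mapsto\mathbb P[\eta_i>y]$. It tends to infinity at the upper endpoint of $\eta_i$, so it is continuous and strictly increasing from some $y_i^0$ up to that endpoint. Put
$$Y_i=\exp\big(-L_i(\max(\eta_i,y_i^0))/\beta\big).$$
Then $Y$ is tame, and $\log S_i(\sigma)/\log\sigma\to\beta$ by Lemma 3.3(i). Near $0$ we have
$$H(s)=1-C(1-S_1(s_1),\dots,1-S_m(s_m)),$$
and this function is convex near $0$ by Proposition 3.7(a).

Corollary 3.4, applied to the volume function $S_i$, gives $\sigma S_i'/S_i\to\beta$. For small $\sigma$ the volume function $\bar V_i$ is continuous, so it equals $\sigma S_i'$ by (8). A second application of the corollary gives $\sigma\bar V_i'/\bar V_i\to\beta$. Since $(S_i^{1/\theta})'=S_i^{1/\theta-1}\bar V_i/(\theta\sigma)$, we obtain
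$$\sigma\frac{d}{d\sigma}\log\big((S_i^{1/\theta})'\big)\longrightarrow\beta/\theta-1<0.$$
So $S_i^{1/\theta}$ is strictly increasing and concave near $0$, and its inverse $\tau_i$ is convex. Hence $1-C(1-v^\theta)=H(\tau_1(v_1),\dots,\tau_m(v_m))$ is convex near $0$.

For the second assertion, compose with $v_i=(1-F_i\circ g_i)^{1/\theta}$ on the convex set where $F_i\circ g_i\ge\max(q,1-\varepsilon^\theta)$ for all $i$. This set contains $M(p)$. ∎

The tail condition in Theorem 4.1(b) cannot be weakened for any choice of continuous definable marginals.

**Theorem 4.4.** *Let $m\ge2$, and let $F_1,\dots,F_m$ be continuous and definable. Suppose that $1-F_i=o(\Delta_i)$ fails for some $i$. Then there are a definable copula with bounded density, a convex set $X$ and $G_i$-concave functions $g_i$ such that $M(p)$ is nonconvex for every $p<1$ close enough to $1$.*

**Proof.** Let the index be $1$. Take $X=\prod_i(G_i(b_i),G_i(\omega_i))$ and $g_i(x)=G_i^{-1}(x_i)$. Write $x_1=G_1(\omega_1)-\sigma$ and $S(\sigma)=1-F_1(g_1(x))$. For small $\sigma$, the function $S$ is strictly increasing. As $\sigma\downarrow0$, we have $S\to0$ and $S(\sigma)/\sigma\to a\in(0,\infty]$.

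We use a copula of the type studied in [17],
$$C(u)=\big(u_1u_2+A(1-u_1)\,u_2(1-u_2)\big)u_3\cdots u_m,$$
where $A$ is 1-Lipschitz and $A(0)=A(1)=0$. Its density $1-A'(1-u_1)(1-2u_2)$ lies in $[0,2]$.

If $a=\infty$, take $A=0$. Otherwise put
$$R(\sigma)=|S(\sigma)-a\sigma|+\sigma^2,\qquad Q(\sigma)=\sqrt{\sigma R(\sigma)}.$$
Then $R=o(Q)$ and $Q=o(\sigma)$. Define $A$ near $0$ by $A(S(\sigma))=Q(\sigma)$. Since $A(t)=o(t)$, we have $A'\to0$. So $A$ can be continued affinely from a small argument to $A(1)=0$ as a definable 1-Lipschitz function.

Suppose first that $m=2$. By (O4), $\Lambda=G_2\circ F_2^{-1}$ is $C^2$ with $\Lambda'>0$ on some interval $(p_0,1)$. Fix $p$ in this interval. For small $\sigma$, the point $x$ lies in $M(p)$ exactly when $x_2\ge\Lambda(v(\sigma))$, where $v=v(\sigma)\in(0,1)$ solves
$$(1-S)v+A(S)v(1-v)=p.$$
If $M(p)$ were convex, $\zeta(\sigma)=\Lambda(v(\sigma))-\Lambda(p)$ would be convex with $\zeta(0+)=0$. Then $\zeta(\sigma)/\sigma$ would be nondecreasing.

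If $a=\infty$, we have $v=p/(1-S)$, so $\zeta(\sigma)/\sigma\to\infty$ as $\sigma\downarrow0$. This is a contradiction. If $a<\infty$, we have $v=p+pa\sigma-p(1-p)Q+O(R)$, so
$$\frac{\zeta(\sigma)}\sigma=\Lambda'(p)\Big(pa-p(1-p)\frac{Q(\sigma)}\sigma(1+o(1))\Big).$$
This is strictly smaller than its limit at $0$, again a contradiction.

For $m>2$, fix $x_3,\dots,x_m$ so that $\pi=\prod_{j\ge3}F_j(g_j(x))>p$. The resulting slice of $M(p)$ is the bivariate feasible set at level $p/\pi\in(p_0,1)$, which is nonconvex. ∎

## 5. Scope of the Results

### 5.1. The requirements on the marginals

The marginal hypothesis of [2, Theorem 4.1] implies $1-F_i=O(\Delta_i)$, with $G_i=G_{\alpha_i}$. Indeed, suppose that $G_i(\omega_i)$ is finite. That hypothesis makes some negative power of $F_i\circ G_i^{-1}$ convex to the left of $G_i(\omega_i)$. This power tends to $1$ at that point and lies below a chord, which gives the bound.

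Consider a definable distribution function. The only situation in which [2] can give eventual convexity while Theorem 4.1(b) does not is then the borderline $1-F_i\sim a\Delta_i$, with $0<a<\infty$, for some $i$. Away from this borderline, the copula hypothesis is unnecessary for eventual convexity. On it, Theorem 4.4 shows that some hypothesis on the copula is needed.

### 5.2. The threshold $p^*$

In [2] the threshold depends only on the marginals and the concavity exponents. This is impossible for general tame copulae.

**Example 5.1.** Let $m=2$ and $g(x)=x$, and let both marginals be standard normal. Start from the copula $\min(u_1,u_2)$. On a square $[a,a+h]^2\subset(0,1)^2$, spread its mass $h$ uniformly over the two off-diagonal quarters. The new copula is semialgebraic, and
$$C(a+\tfrac h4,a+\tfrac{3h}4)=C(a+\tfrac{3h}4,a+\tfrac h4)=a+\tfrac h8,\qquad C(a+\tfrac h2,a+\tfrac h2)=a.$$
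The images under $\Phi^{-1}$ of the first two points belong to $M(a+h/8)$. At their midpoint, $\varphi=a+o(h)$ as $h\downarrow0$. So $M(a+h/8)$ is nonconvex for small $h$, and $a<1$ is arbitrary.

Making this modification on infinitely many disjoint small squares accumulating at $(1,1)$ gives a copula for which no threshold exists. Tameness therefore cannot be omitted from Theorem 4.1(a) or Theorem 4.3.

### 5.3. More Copulae

By Lemma 3.2, the following copulae are tame in every dimension in which they are defined.

- Copulae given by a definable formula, such as the Gumbel, Clayton, Frank, Plackett, Marshall–Olkin, Bernstein and checkerboard copulae, with their reflections and finite mixtures.
- Copulae with a definable density in $L^r$ for some $r>1$.
- Copulae of vectors $\mu+W\lambda+\sqrt W Z$, where $Z$ is a centered nondegenerate normal vector and $W>0$ is independent of $Z$, and is constant or has a definable density. This covers the Gaussian, Student and generalized hyperbolic copulae.
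- Vine copulae [1, 6] whose pair copulae have definable conditional distribution functions. Their sampling algorithm composes finitely many of these functions and their inverses. Factor copulae obtained from them by deleting latent coordinates are tame as well.

Theorem 4.3 applies to all of them, with no restriction on the sign or strength of the dependence.

## 6. The Gaussian Copula

A familiar tame copula already lies outside the hypothesis of [2, Theorem 4.1].

**Lemma 6.1.** *Let $C$ be the bivariate Gaussian copula with correlation $\rho\in(-1/\sqrt2,0)$. For every $\gamma\in\mathbb R$ and $p\in(0,1)$, the set $\{C\ge p\}$ is nonconvex in the coordinates $G_\gamma(u_1),G_\gamma(u_2)$.*

**Proof.** We have
$$C(1-t,v)=v-t+\int_0^t\Phi\Big(\frac{\rho\,\Phi^{-1}(1-\tau)-\Phi^{-1}(v)}{\sqrt{1-\rho^2}}\Big)d\tau .$$
Since $\log\Phi(-y)\sim-y^2/2$, the integral equals $t^{k+o(1)}$ as $t\downarrow0$, locally uniformly in $v\in(0,1)$. Here $k=1/(1-\rho^2)\in(1,2)$. The level curve is thus $v=p+t-t^{k+o(1)}$.

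With $\sigma=G_\gamma(1)-G_\gamma(1-t)=t+O(t^2)$, it becomes
$$G_\gamma(v)=G_\gamma(p)+G_\gamma'(p)\sigma-\sigma^{k+o(1)}.$$
This function lies strictly below its tangent at $\sigma=0$, so it is not convex. ∎

A copula that is $\delta$-$\gamma$-concave near $(1,1)$ has convex level sets in these coordinates for $p$ near $1$. So this copula has that property for no $\delta$ and $\gamma$. The case $\gamma=1$ also shows that Theorem 4.3 fails for $\theta=1$.

## 7. An Application

Section 7 of [2] considers a production schedule that must cover load minus wind generation at $m$ time steps. There the marginals are taken log-concave, and a $\delta$-$\gamma$-concave copula is postulated for the net load.

Corollary 4.2 allows one to keep the dependence produced by the physical model. Let
$$\xi_i=D_i-\sum_{k=1}^K\pi_k(W_{ki}).$$
The loads $D_i$ are normal and the wind speeds $W_{ki}$ are Weibull. They are joined by a Gaussian copula or by a vine as in Section 5.3. The power curves $\pi_k$ are bounded and piecewise polynomial, and may drop to zero at a cut-out speed.

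Then $\xi$ is tame, and its components are unbounded above and have all moments. For $\alpha_i$-concave production maps $g_i$ with any real exponents, $M(p)$ is eventually convex.

## 8. Conclusions and Perspectives

For tame random vectors and $G_i$-concave constraint mappings, eventual convexity follows from marginal tail bounds alone. For continuous definable marginals and definable copulae, the bound we obtain is exact.

Two questions are left open. We do not know whether the condition $1-F_i=o(\Delta_i)$ suffices for every tame vector, since our proof in that generality uses the margin $\theta>1$. It would also be useful to estimate $p^*$ for specific families such as vines, for instance by constructing the directions $w$ of Lemma 3.5 explicitly.
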